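# The Exact Price of the Design Hypotheses in Homogeneity Tests for Dense Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charbonnier, Verzelen and Villers test whether two Gaussian linear regressions coincide. They assume sparsity, random designs, and equal design covariances under the null hypothesis. We remove sparsity and compute what the other two assumptions are worth. The coefficients, the noise levels and both design covariances are unknown, and the number $p$ of covariates may exceed each sample size. We obtain the exact asymptotic minimax power and attain it with two quadratic forms in the pooled residuals. We then find the sharp separation constant in symmetrized Kullback-Leibler divergence, and the sharp sample size below which no divergence is large enough. When the two design covariances agree, the design assumptions are worth nothing. When they may differ by a factor $\psi$ and $p\sim n_1+n_2$, the separation grows like $\psi^2$ with these assumptions and like $\psi^4$ without them. The lower bounds come from a prior under which the pooled residual is exactly Gaussian given the invariant part of the design.

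## 1. Introduction

Most procedures for comparing two high-dimensional regressions first reduce the number of covariates and then fit each sample. Without sparsity this reduction is unavailable. The pooled sample may nevertheless leave a residual when neither sample does. This paper determines how much that residual reveals.

We observe independent samples of sizes $n_1\le n_2$ from the models
$$Y^{(i)}=X^{(i)}\beta_i+\epsilon^{(i)},\qquad X^{(i)}\sim\mathcal N(0_p,\Sigma_i),\quad \epsilon^{(i)}\sim\mathcal N(0,\sigma_i^2),\qquad i=1,2 .$$
The noise is independent of the design. The parameters $\beta_i\in\mathbb R^p$, $\sigma_i>0$ and $\Sigma_i\succ0$ are unknown and otherwise unrestricted. We consider two null hypotheses:
$$\mathcal H_0:\ \beta_1=\beta_2,\ \sigma_1=\sigma_2,\ \Sigma_1=\Sigma_2,\qquad\qquad \mathcal H_0':\ \beta_1=\beta_2,\ \sigma_1=\sigma_2 .$$

Charbonnier, Verzelen and Villers [2] test $\mathcal H_0$ against the complement of $\mathcal H_0'$. Their statistics involve at most $n_1/2$ covariates at a time. In their discussion they single out two design hypotheses: the designs are random, and $\Sigma_1=\Sigma_2$ under the null. They expect the problem to become much harder without them. We ask what the best power is when all $p$ covariates must be kept, and how much of it is due to these two hypotheses.

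### 1.1 Connection with Gaussian graphical models

Regress one node of a Gaussian graphical model on the other $p$ nodes. Then $\mathcal H_0$ says that the two precision matrices are equal, whereas $\mathcal H_0'$ says that their rows at this node are equal. A test of $\mathcal H_0$ supports only a global conclusion, as noted in [2, Section 6]. A test of $\mathcal H_0'$ locates the change. Comparing the two problems therefore gives the cost of making a neighborhood test interpretable on its own.

### 1.2 Related work

The classical test is Chow's $F$ test [4], which is undefined when $p\ge n_2$. The high-dimensional tests of [2] and [16] select variables, and their power relies on sparsity. Zhu and Bradic [18] allow dense coefficients, with a test that requires estimating $(\Sigma_1+\Sigma_2)^{-1}(\Sigma_1-\Sigma_2)$. Cho and Li [3] obtain detection rates for a change point with a common design covariance, under bounds on its nonzero eigenvalues.

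The closest work is that of Gao and Wang [7]. They eliminate the common coefficient by projecting onto the orthogonal complement of the pooled design, and we use the same projection. Their power results assume a common covariance with bounded restricted eigenvalues, and $n_1+n_2-p$ proportional to $p$. Their test for dense differences compares the residual norm with a common noise level, which must be known or accurately estimated. It is rate optimal up to logarithmic factors. In our setting the residual norm is uninformative, and only the direction of the residual can be used.

Several of our tools have antecedents. Separating signal from noise through the spectrum of the design underlies [6] and [9]. The spectrum that we use is that of a Beta matrix, which serves to compare covariance matrices in [11] and [17]. Proving minimaxity through the triangular group is the method of Giri and Kiefer [8], following Stein. Tilting a prior to cancel Gaussian normalizing constants is a device of Kiefer and Schwartz [10].

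### 1.3 Our contribution

1. We compute the asymptotic minimax power for testing $\mathcal H_0$, with no restriction on $(\Sigma_1,\Sigma_2)$ under the alternative (Theorem 4.1). It is attained by an explicit test. Chow's test does not attain it, even when both samples can be fitted.
2. For both $\mathcal H_0$ and $\mathcal H_0'$, we find the sharp separation constant in the divergence used in [2], and the sharp threshold for this separation to be finite (Theorem 4.2). The optimal test of $\mathcal H_0'$ keeps its level for every fixed design.
3. We construct an asymptotically least favorable prior whose invariant likelihood is explicit at every sample size, including when $\Sigma_1\neq\Sigma_2$ (Section 6.4).

Sections 2 and 3 describe the tests, Section 4 states the results, and Section 5 discusses their scope. Proofs are in Section 6.

### 1.4 Notation

Set
$$N=n_1+n_2,\quad m=N-p,\quad \mu=\frac mN,\quad a=\frac{n_1}N\le\frac12,\quad \bar a=1-a,\quad v=a\bar a\mu .$$
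The detection scale will be
$$r=\frac{\sqrt{2pN}}{a\bar a\,m^{3/2}}=\frac1v\sqrt{\frac{2(1-\mu)}m},\qquad\text{with } r=\infty\text{ if }m\le0 .$$
The stacked data are $\mathbf X\in\mathbb R^{N\times p}$ and $\mathbf Y\in\mathbb R^N$, and $\Pi$ projects $\mathbb R^N$ onto the coordinates of the first sample. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_\Sigma^2=x^\top\Sigma x$. The standard normal distribution function is $\Phi$, and $\Phi(z_\alpha)=1-\alpha$. Limits are taken as $N\to\infty$.

## 2. Description of the testing strategy

### 2.1 The pooled risk

For $w\in(0,1)$, the best risk of a single linear predictor on a mixture of the two populations is
$$\mathcal R(w)=\min_{b\in\mathbb R^p}\Big\{w\big(\sigma_1^2+\|\beta_1-b\|_{\Sigma_1}^2\big)+(1-w)\big(\sigma_2^2+\|\beta_2-b\|_{\Sigma_2}^2\big)\Big\}.$$
Its relative slope and curvature are
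$$t_w=\frac{\mathcal R'(w)}{\mathcal R(w)},\qquad \theta_w=-\frac{\mathcal R''(w)}{2\mathcal R(w)} .$$

To compute them, let $C_i$ be the covariance of $(X,Y)$ in population $i$. Choose linear forms $x_1,\dots,x_p$ in $X$, and a variable $x_0\propto Y-Xb$, that are orthonormal for $wC_1+(1-w)C_2$. In these coordinates
$$C_1=I+(1-w)\Delta,\qquad C_2=I-w\Delta \tag{1}$$
for a symmetric matrix $\Delta$. Taking a Schur complement in $I+u\Delta$ gives
$$\mathcal R(w+u)/\mathcal R(w)=1+u\Delta_{00}-u^2\Delta_{0X}(I+u\Delta_{XX})^{-1}\Delta_{X0}.$$
Hence, with $\bar\Sigma=w\Sigma_1+(1-w)\Sigma_2$,
$$t_w=\Delta_{00},\qquad \theta_w=\|\Delta_{X0}\|^2=\frac{\|\bar\Sigma^{-1/2}\Sigma_1\bar\Sigma^{-1}\Sigma_2(\beta_1-\beta_2)\|^2}{\mathcal R(w)} . \tag{2}$$
Both vanish if and only if $\mathcal H_0'$ holds. When $\Sigma_1=\Sigma_2=\Sigma$, we have $\theta_w=\|\beta_1-\beta_2\|_\Sigma^2/\mathcal R(w)$.

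### 2.2 Test statistics

Suppose $m\ge3$. Let $M$ be the orthogonal projector onto $E=\operatorname{span}(\mathbf X)^\perp$, and let $e=M\mathbf Y$ be the pooled residual. The operator $B=M\Pi M$ has eigenvalues $b_1,\dots,b_m\in[0,1]$ on $E$.

Informally, the variance of $e$ along the $i$th eigenvector of $B$ traces out $\mathcal R(b_i)$. We therefore look for a linear trend and for a concave quadratic trend. Orthogonalizing $M,B,B^2$ for the Frobenius inner product gives
$$A=B-\bar bM,\qquad Q=A^2-\hat cA-\hat vM,$$
where $\bar b=\operatorname{tr}B/m$, $\hat v=\operatorname{tr}A^2/m$ and $\hat c=\operatorname{tr}A^3/\operatorname{tr}A^2$. With the convention $0/0=0$, define
$$F_1=\frac{m\,e^\top Ae}{\sqrt2\,\|A\|_F\|e\|^2},\qquad F_2=-\frac{m\,e^\top Qe}{\sqrt2\,\|Q\|_F\|e\|^2}.$$

## 3. Calibration and Type I error

**Conditional calibration (C).** Under $\mathcal H_0'$ and given $\mathbf X$, the vector $e/\|e\|$ is uniform on the unit sphere of $E$. Let $\hat z$ be the resulting conditional upper quantile of $F_2$ of order $\alpha-(\log N)^{-2}$. The test $T^C$ rejects when $|F_1|>\log N$ or $F_2>\hat z$.

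**Calibration with a design check (D).** When $\Sigma_1=\Sigma_2$, the subspace $E$ is uniformly distributed. The law of
$$\mathcal D=\max\Big\{\frac{|\bar b-a|}{\sqrt\mu},\ \Big|\frac{\hat v}v-1\Big|,\ \Big|\frac{\|Q\|_F^2}{mv^2(1-\mu)}-1\Big|\Big\}$$
under $\mathcal H_0$ is therefore known. Let $\varepsilon_N$ be the smallest $\varepsilon$ with $\mathbb P_{\mathcal H_0}(\mathcal D>\varepsilon)\le\varepsilon$, and set
$$\mathcal G=\{\mathcal D\le\varepsilon_N,\ \|B-aM\|\le L_0\sqrt\mu\}.$$
Here $L_0$ is the numerical constant of Lemma 6.1. That lemma shows that $\varepsilon_N\to0$ and $\mathbb P_{\mathcal H_0}(\mathcal G)\to1$ when $m\to\infty$. The test $T^D$ rejects outside $\mathcal G$. On $\mathcal G$, it applies $T^C$ at level $\alpha-\mathbb P_{\mathcal H_0}(\mathcal G^c)$. We take the sizes large enough for all these levels to be positive.

**Proposition 3.1 (Size).** *The test $T^C$ has level $\alpha$ under $\mathcal H_0'$, for every fixed design of rank $p$. The test $T^D$ has level $\alpha$ under $\mathcal H_0$.*

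*Proof.* Under $\mathcal H_0'$ and given $\mathbf X$, the statistic $F_1$ has mean zero and variance at most $m/(m+2)$. Apply Chebyshev's inequality and a union bound. ∎

## 4. Power and optimality

Fix $\alpha,\delta\in(0,1)$ with $\alpha+\delta<1$. We assume throughout
$$\mathbf{A.1}:\ \liminf n_1/N>0,\qquad\qquad \mathbf{A.2}:\ \liminf p/N>0 .$$

### 4.1 Minimax power

**Theorem 4.1.** *Let $\rho=\rho_N>0$ satisfy $\limsup\bar a^2\rho<1$. Then*
$$\sup_T\ \inf_{\theta_a+t_a^2\ge\rho}\mathbb P[T=1]=\Phi\Big(\frac\rho r-z_\alpha\Big)+o(1),$$
*where $T$ ranges over all level-$\alpha$ tests of $\mathcal H_0$. The same formula holds if the infimum is restricted to $\Sigma_1=\Sigma_2$. When $\liminf\rho/r>0$, the first value is attained by $T^D$ and the second by $T^C$.*

**Remark 4.1.** If $\Sigma_1=\Sigma_2$ under the alternative, the design hypotheses bring no gain, since the optimal test $T^C$ needs neither of them to keep its level.

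**Remark 4.2 (Chow's test).** Suppose that $p\le n_1$ and $\limsup p/m<1$. Take $\Sigma_1=\Sigma_2$, $\sigma_1=\sigma_2=1$ and $\theta_a=sr$ for a fixed $s>0$. Given $\mathbf X$, Chow's statistic is noncentral Fisher with $(p,m-p)$ degrees of freedom. Its noncentrality is
$$\|M\Pi\mathbf X(\beta_1-\beta_2)\|^2=(1+o_P(1))\,a\bar a\,m\,sr .$$
Its power is therefore $\Phi\big(s\sqrt{1-p^2/m^2}-z_\alpha\big)+o(1)$, whereas that of $T^C$ is at least $\Phi(s-z_\alpha)+o(1)$.

### 4.2 Separation in symmetrized Kullback-Leibler divergence

The divergence $\mathcal K=\mathcal K_1+\mathcal K_2$ of [2] is given by
$$2\mathcal K=\Big(\frac{\sigma_1}{\sigma_2}-\frac{\sigma_2}{\sigma_1}\Big)^2+\frac{\|\beta_1-\beta_2\|_{\Sigma_2}^2}{\sigma_1^2}+\frac{\|\beta_1-\beta_2\|_{\Sigma_1}^2}{\sigma_2^2}.$$
Fix $\psi\ge1$. We say that the *shift is at most $\psi$* if $\psi^{-1}\Sigma_2\preceq\Sigma_1\preceq\psi\Sigma_2$. The smallest such $\psi$ is within a factor two of the quantity $\varphi_{\Sigma^{(1)},\Sigma^{(2)}}$ of [2].

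For a null hypothesis $\mathcal H$, let $\rho^*(\mathcal H)\in[0,\infty]$ be the infimum of the $\rho$ for which some level-$\alpha$ test of $\mathcal H$ has power at least $1-\delta$ whenever $\mathcal K\ge\rho$ and the shift is at most $\psi$. Put $z=z_\alpha+z_\delta$ and, for $h\ge1$,
$$\kappa_h=\bar a^2(a+\bar ah)(a+\bar ah\psi),\qquad c_h=\frac{(1+\psi)(a+\bar ah)(a+\bar ah\psi)^3}{2h^2\psi^2}.$$

**Theorem 4.2.** *Assume that $\psi=1$ or that $m\vee0=o(N)$. Let $(\mathcal H,h)$ be either $(\mathcal H_0,1)$ or $(\mathcal H_0',\psi)$.*

1. *If $\liminf\kappa_hzr>1$, then $\rho^*(\mathcal H)=\infty$ for all large $N$.*
2. *If $\limsup\kappa_hzr<1$, then $\limsup\rho^*(\mathcal H)<\infty$.*
3. *If $r\to0$, then $\rho^*(\mathcal H)=(1+o(1))\,c_h\,z\,r$.*

*The upper bounds are attained by $T^D$ for $\mathcal H_0$ and by $T^C$ for $\mathcal H_0'$. Neither test depends on $\psi$.*

For $n_1=n_2$ the theorem reads as follows.

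| Null | Critical value of $(N-p)^3/(z^2N^2)$ | Limit of $\rho^*/(zr)$ |
|---|---|---|
| $\mathcal H_0$ | $(1+\psi)^2/2$ | $(1+\psi)^4/(16\psi^2)$ |
| $\mathcal H_0'$ | $(1+\psi)^2(1+\psi^2)^2/8$ | $(1+\psi)^2(1+\psi^2)^3/(32\psi^4)$ |

**Remark 4.3.** The sparse bound of [2, Theorem 4.1] is linear in $\psi$. The exponents 2 and 4 have a simple explanation. When $m=o(N)$, the spectrum of $B$ shrinks to a point $w$, so the data inform only on $\mathcal R$ near $w$. One shifted covariate can make the curvature at $w=a$ as small as $\mathcal K/\psi^2$. Under $\mathcal H_0'$, the remaining covariates can also move $w$ to an unfavorable position without contradicting the null.

**Remark 4.4.** Proposition 7.1 of [2] shows that testing is impossible for a fixed design of rank $N$. Part 1 gives a counterpart for random designs with a common covariance. Impossibility already holds when $0<N-p=o(N^{2/3})$, however large $\mathcal K$ is.

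## 5. Discussion

**Design hypotheses.** Once $\Sigma_1=\Sigma_2$ is removed from the null, randomness of the design is of no further use for calibration. Removing this equality multiplies the separation by
$$\frac{c_\psi}{c_1}=\frac{(a+\bar a\psi^2)^3}{\psi^2(a+\bar a\psi)^2}.$$
In the dense problem, the loss anticipated in [2] thus affects the dependence on the shift, and leaves the rate in $(N,p)$ unchanged.

**Uniformity.** Like [2, Theorem 4.1], our results place no bound on the condition number of $\Sigma_i$ or on the size of $\beta_i$. The lower bounds use this freedom. They do not apply to classes in which these quantities are bounded.

**Cases left open.** For $\psi>1$ and $m$ proportional to $N$, Theorem 4.1 applies, but we do not know the sharp constant in terms of $\mathcal K$. We also do not treat $n_1=o(n_2)$ or non-Gaussian data.

## 6. Proofs

It suffices to argue along arbitrary sequences of parameters. We pass freely to subsequences along which deterministic quantities converge. A stochastic order holds *on* an event if it holds after multiplication by the indicator of that event.

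By A.1 and A.2, $r\asymp1/(\mu\sqrt m)$. Put $\tau_N=(\log N)^2/\sqrt{m\mu}$. If $r=O(1)$, then
$$m\gtrsim N^{2/3},\qquad m\mu\gtrsim\sqrt m,\qquad \tau_N^2=o(r). \tag{3}$$

### 6.1 Proofs of Theorems 4.1 and 4.2

We use four lemmas, which are proved in the following subsections. Let $q(u)=u^2-(1-2a)\mu u-v$.

**Lemma 6.1 (Spectrum of $B$).** *Let $m\to\infty$.*

*(a) If $\Sigma_1=\Sigma_2$, then $\|B-aM\|\le L_0\sqrt\mu$ with probability tending to one, where $L_0$ is numerical. Moreover $\mathcal D=o_P(1)$ and $\sum_iq(b_i-a)^2=(1+o_P(1))\,mv^2(1-\mu)$.*

*(b) Suppose $\mu\to0$ and the shift is at most $\psi$. There is a deterministic $w=a/(a+\bar ak)$, with $\psi^{-1}-o(1)\le k\le\psi+o(1)$, such that*
$$\|B-wM\|=O_P(\sqrt\mu),\qquad \bar b-w=o_P(\sqrt\mu),\qquad \|Q\|_F^2=(1+o_P(1))\,m\hat v^2,$$
$$\hat v\ge(1+o_P(1))\Big(\frac{w(1-w)}{a\bar a}\Big)^2v .$$

**Lemma 6.2 (Power of $T^C$).** *Let $r=O(1)$, and let $w$ be deterministic and bounded away from 0 and 1. Let $\mathcal E$ be an event on which*
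$$\|B-wM\|=O_P(\sqrt\mu),\quad \bar b-w=o_P(\sqrt\mu),\quad \mu/\hat v=O_P(1),\quad m\mu^2/\|Q\|_F^2=O_P(1).$$
*Apply $T^C$ at a level tending to $\alpha$, and put $S=\theta_wm\hat v^2/(\sqrt2\|Q\|_F)$. For arbitrary $\Sigma_1,\Sigma_2$:*

*(a) if $|t_w|\ge\tau_N$, then $\mathbb P[\mathcal E,\ T^C=0]\to0$;*

*(b) if $S\ge s+o_P(1)$ on $\mathcal E$ for a constant $s$, then $\limsup\mathbb P[\mathcal E,\ T^C=0]\le\Phi(z_\alpha-s)$.*

**Lemma 6.3 (Divergence and curvature).** *Let the shift be at most $\psi$, and let $w=a/(a+\bar ak)$ with $h^{-1}\le k\le h$. Put*
$$\tilde\theta=\theta_w\Big(\frac{w(1-w)}{a\bar a}\Big)^2,\qquad u=|t_w|+\kappa_h\tilde\theta .$$
*If $u<1$, then*
$$\mathcal K\le\frac{c_h\tilde\theta}{1-u}+\frac{u^2}{2(1-u)^2}.$$

Let $\mathcal T$ be the group of upper triangular matrices of size $p+1$ with positive diagonal, acting on $(\mathbf X,\mathbf Y)$ from the right. It preserves $\mathcal K$, $\theta_w$, $t_w$ and the shift.

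**Lemma 6.4 (Least favorable prior).** *Let $m\to\infty$ and $h\in\{1,\psi\}$, and suppose that $\psi=1$ or $\mu\to0$. Let $0<\rho<1/\kappa_h$ and $\rho/r\to s<\infty$. There is a prior on parameters with shift at most $\psi$ that has the following properties.*

*(a) Under the prior,*
$$\mathcal K\ge(1+o_P(1))\frac{c_h\rho}{1+\psi}\Big(1+\frac\psi{1-\kappa_h\rho}\Big).$$
*If $\psi=1$, then also $\theta_a=(1+o_P(1))\rho$.*

*(b) Let $T$ have level $\alpha$ on $\{\beta_1=\beta_2,\ \sigma_1=\sigma_2,\ \Sigma_1=h\Sigma_2\}$. Let $\mathcal A$ be a $\mathcal T$-invariant set of parameters whose prior probability tends to one. Then $\limsup\inf_{\mathcal A}\mathbb P[T=1]\le\Phi(s-z_\alpha)$.*

Appending an independent standard covariate with coefficient zero preserves both null hypotheses, the bound on the shift, and $\mathcal K,\theta_w,t_w$. An impossibility result for $p$ therefore extends to every larger $p$. If $m$ is bounded above, we may decrease $p$ so that $m=\lceil\sqrt N\rceil$, and we still have $r\to\infty$. So we assume $m\to\infty$ in the lower bounds.

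*Proof of Theorem 4.1.* Let $\rho/r\to s\in[0,\infty]$. If $s<\infty$, apply Lemma 6.4 with $\psi=1$ and with $(1+\varepsilon)\rho$ in place of $\rho$, and let $\varepsilon\downarrow0$. This bounds both minimax powers by $\Phi(s-z_\alpha)+o(1)$.

If $s=0$, the trivial randomized test attains this value. If $s>0$, then $r=O(1)$. By (3), every alternative satisfies $|t_a|\ge\tau_N$ or $\theta_a\ge\rho-o(r)$. On $\mathcal G$ we have $S=(1+o(1))\theta_a/r$. Lemma 6.2 with $w=a$ and $\mathcal E=\mathcal G$ gives the power of $T^D$. If $\Sigma_1=\Sigma_2$, then $\mathbb P(\mathcal G)\to1$, so the same bound holds for $T^C$. ∎

*Proof of Theorem 4.2.* We start with the lower bounds. For part 1, let $\rho'_N$ be any finite sequence. In Lemma 6.4, take $\kappa_h\rho\uparrow1$ so fast that $\mathcal K\ge\rho_N'$ with prior probability tending to one. Since $s=\lim1/(\kappa_hr)<z$, the minimax power over $\{\mathcal K\ge\rho'_N\}$ is eventually below $1-\delta$. As $\rho_N'$ is arbitrary, $\rho^*$ cannot be finite along a subsequence.

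For part 3, take $\rho=(1-\varepsilon)zr$. Then $s<z$ and $\mathcal K\ge(1+o_P(1))c_h\rho$, which gives the lower bound.

We turn to the upper bounds. For $\mathcal H_0$, and for $\mathcal H_0'$ with $\psi=1$, take $w=a$ and $\mathcal E=\mathcal G$. For $\mathcal H_0'$ with $\psi>1$, take $w$ from Lemma 6.1(b) and let $\mathcal E$ be the whole space. In every case $S\ge(1+o_P(1))\tilde\theta/r$ on $\mathcal E$. By Lemma 6.2, the power eventually exceeds $1-\delta$ unless
$$|t_w|<\tau_N\qquad\text{and}\qquad\tilde\theta<(1+\varepsilon)zr .$$
For such parameters, apply Lemma 6.3 with $h+o(1)$ in place of $h$. In part 2, $u$ stays away from 1 if $\varepsilon$ is small, so $\mathcal K$ is bounded. In part 3, (3) gives $u^2=o(r)$, so $\mathcal K\le(1+\varepsilon+o(1))c_hzr$. ∎

### 6.2 Proof of Lemma 6.2

Write $t=t_w$, $\theta=\theta_w$ and $P=\Pi-wI$. In the coordinates (1), rotate $x_1,\dots,x_p$ so that $\Delta_{01}=\sqrt\theta$ and $\Delta_{0j}=0$ for $j\ge2$. Then rotate $x_2,\dots,x_p$ so that $\Delta_{1j}=0$ for $j\ge3$.

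From now on $x_j\in\mathbb R^N$ denotes the column of observed values, and $\eta=x_0$. These vectors are jointly Gaussian, with
$$\operatorname{Cov}(x_j,x_l)=\mathbf 1_{j=l}I+\Delta_{jl}P .$$
Since $C_1,C_2\succ0$, we have $\|\Delta\|=O(1)$. The statistics are unchanged if $\mathbf Y$ is replaced by $\eta$, so we take $e=M\eta$.

For $j=1,2$, let $M_j$ project onto the orthogonal complement of $x_{j+1},\dots,x_p$, and let $D_j=M_jPM_j$. Then $\eta$ is independent of $M_1$, and $x_1$ is independent of $M_2$. The matrix $M_j-M$ is a projector of rank $j$, and $m\mu\to\infty$. Hence, on $\mathcal E$,
$$\operatorname{tr}D_j=o_P(m\sqrt\mu),\qquad \|D_j\|_F=O_P(\sqrt{m\mu}). \tag{4}$$

We will use the following estimate for $j=1,2$. Write $x_j=\Lambda_jx_{j-1}+\tilde x_j$, where $\Lambda_j$ is diagonal and constant on each sample, and $(\tilde x_j,x_{j+1},\dots,x_p)$ is independent of $x_{j-1}$. Put $\gamma_j^2=\|\operatorname{Cov}(\Lambda_jx_{j-1})\|$. Then $\gamma_j=O(1)$ and $|\Delta_{j-1,j}|=O(\gamma_j)$. For a symmetric matrix $G$ depending only on $M_j$, the conditional Chebyshev inequality gives
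$$x_j^\top Gx_{j-1}=\Delta_{j-1,j}\operatorname{tr}(GP)+O_P\big(\gamma_j\|G\|_F+\|G\tilde x_j\|\big). \tag{5}$$
We never condition on $\mathcal E$. We only evaluate bounds such as (5) on this event.

**Step 1: the direction removed by $x_1$.** Condition on $(\tilde x_2,M_2)$. The variable $\|M_2x_2\|^2$ has mean at least
$$\|M_2\tilde x_2\|^2+\gamma_2^2\min\{\operatorname{tr}M_2\Pi,\ \operatorname{tr}M_2(I-\Pi)\},$$
and its variance is at most $4\gamma_2^2$ times its mean. By (4), the minimum is of order $m$. Therefore $\gamma_2\sqrt m+\|M_2\tilde x_2\|=O_P(\|M_2x_2\|)$.

Let $\zeta_j=M_jx_j/\|M_jx_j\|$. By (5) with $G=M_2$,
$$\langle\zeta_2,x_1\rangle=O_P\big(1+|\operatorname{tr}D_2|/\sqrt m\big)=o_P(\sqrt{m\mu}).$$
We have $M_1x_1=M_2x_1-\langle\zeta_2,x_1\rangle\zeta_2$. By independence and (4), $\|M_2x_1\|^2=(1+o_P(1))m$ and $\|D_2x_1\|=O_P(\sqrt{m\mu})$. Since $\|D_2\|\le1$, it follows that
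$$\|M_1x_1\|^2=(1+o_P(1))m,\qquad \|D_1\zeta_1\|\le\|D_2\zeta_1\|=O_P(\sqrt\mu). \tag{6}$$

**Step 2: matrices independent of $\eta$.** Build $A_1,Q_1$ from $M_1$ as $A,Q$ are built from $M$. Set also
$$\tilde A=M_1(\Pi-\bar bI)M_1,\qquad \tilde Q=\tilde A^2-\hat c\tilde A-\hat vM_1 .$$
We have $M=M_1-\zeta_1\zeta_1^\top$ and $|\hat c|\le\|A\|=O_P(\sqrt\mu)$. By (6), the differences $\tilde A-A$ and $\tilde Q-Q$ have bounded rank, and norms $O_P(\sqrt\mu)$ and $O_P(\mu)$ respectively. Since $\operatorname{tr}A=\operatorname{tr}Q=\operatorname{tr}AQ=0$, we get
$$\operatorname{tr}\tilde A=O_P(\sqrt\mu),\qquad \operatorname{tr}\tilde Q=O_P(\mu),\qquad \operatorname{tr}\tilde A\tilde Q=O_P(\mu^{3/2}).$$
Orthogonalizing $M_1,\tilde A,\tilde Q$ yields $M_1,A_1,Q_1$. Hence $\|A_1-\tilde A\|=O_P(\sqrt\mu/m)$ and $\|Q_1-\tilde Q\|=O_P(\mu/m)$. In particular $\|A_1\|=O_P(\sqrt\mu)$ and $\|Q_1\|=O_P(\mu)$, and the Frobenius norms of $A_1,Q_1$ are equivalent to those of $A,Q$.

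Because $e\in E$, we have $\|Ae\|^2=\|\tilde Ae\|^2-\langle\zeta_1,A_1e\rangle^2$. As $\|e\|^2\le\|M_1\eta\|^2=O_P(m)$,
$$e^\top Ae=e^\top A_1e+O_P(\sqrt\mu),\qquad e^\top Qe=e^\top Q_1e-\langle\zeta_1,A_1e\rangle^2+O_P(\mu). \tag{7}$$
The subtracted square carries the curvature.

**Step 3: expansion.** Let $G\in\{M_1,A_1,Q_1\}$. We have $\|G\tilde x_1\|\le\|G\|\,\|M_1x_1\|+O_P(\|G\|_F)$. So (5) and (6) give
$$\langle\zeta_1,G\eta\rangle=\frac{\sqrt\theta\,\operatorname{tr}(GD_1)}{\|M_1x_1\|}+O_P(\|G\|).$$
Moreover $\operatorname{tr}A_1D_1=\|A_1\|_F^2$ and $\operatorname{tr}Q_1D_1=0$. With $y=\sqrt{\theta m\mu}$, we obtain
$$\langle\zeta_1,\eta\rangle=o_P(y)+O_P(1),\qquad \langle\zeta_1,Q_1\eta\rangle=O_P(\mu),$$
$$\langle\zeta_1,A_1\eta\rangle=(1+o_P(1))\sqrt{\theta m}\,\hat v+O_P(\sqrt\mu).$$

Now substitute $e=M_1\eta-\langle\zeta_1,\eta\rangle\zeta_1$. By (4), $\|e\|^2=(1+o_P(1))m$. From (7),
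$$e^\top Ae=\eta^\top A_1\eta+\sqrt\mu\,\big\{o_P(y^2)+O_P(1+y)\big\},$$
$$e^\top Qe=\eta^\top Q_1\eta-\theta m\hat v^2+\mu\,\big\{o_P(y^2)+O_P(1+y)\big\}.$$
The variable $S$ is of exact order $\theta\mu\sqrt m=y^2/\sqrt m$ in probability. Hence the terms in braces are $o_P(\sqrt m(1+S))$. Also, $\eta^\top A_1\eta=t\|A_1\|_F^2+O_P(\|A_1\|_F)$. Therefore, on $\mathcal E$,
$$F_1=(1+o_P(1))\,t\sqrt{m\hat v/2}+O_P(1)+o_P(S),\qquad F_2=(1+o_P(1))S+Z+o_P(1),$$
where $Z=-\eta^\top Q_1\eta/(\sqrt2\|Q_1\|_F)$. Given $M_1$, the variable $Z$ is a centered Gaussian quadratic form with variance $1+O(|t|)$.

**Step 4: conclusion.** On $\mathcal E$, both $\|Q\|/\|Q\|_F$ and $\|Q_1\|/\|Q_1\|_F$ tend to zero in probability. Lyapunov's theorem gives $\hat z=z_\alpha+o_P(1)$. Applied given $M_1$, it also gives $\mathbb P[\mathcal E,\ Z\le x]\le\Phi(x)+o(1)$ when $t\to0$.

If $\theta\mu\sqrt m\to\infty$, then $F_2\to\infty$ in probability on $\mathcal E$, and both claims hold. Otherwise $S=O_P(1)$. In that case $|t|\ge\tau_N$ forces $|F_1|/\log N\to\infty$ on $\mathcal E$, which proves (a). If instead $|t|<\tau_N$, then $t\to0$, and the expansion of $F_2$ proves (b). ∎

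### 6.3 Proof of Lemma 6.3

Rescale so that $\mathcal R(w)=1$. Choose coordinates in which $\Sigma_1=\operatorname{diag}(\lambda_j)$ and $\Sigma_2=\operatorname{diag}(\lambda_j')$, with $w\lambda_j+(1-w)\lambda_j'=1$. Let $d=\beta_1-\beta_2$ and $\vartheta_j=(\lambda_j\lambda_j'd_j)^2$. By (2), $\theta_w=\sum_j\vartheta_j$.

The minimizer defining $\mathcal R(w)$ equals $\beta_1-(1-w)\Sigma_2d=\beta_2+w\Sigma_1d$. By (1), its risks in the two populations are $1+(1-w)t_w$ and $1-wt_w$. Hence
$$\sigma_1^2=1+(1-w)t_w-\sum_j\frac{(1-w)^2\vartheta_j}{\lambda_j},\qquad \sigma_2^2=1-wt_w-\sum_j\frac{w^2\vartheta_j}{\lambda_j'}.$$

Put $\tilde\vartheta_j=\vartheta_jk^2/(a+\bar ak)^4$, so that $\sum_j\tilde\vartheta_j=\tilde\theta$. With $\ell=\lambda_j/\lambda_j'\in[\psi^{-1},\psi]$, the $j$th terms of the two sums above are
$$\bar a^2(a+\bar ak)(a+\bar ak/\ell)\,\tilde\vartheta_j\qquad\text{and}\qquad a^2(\bar a+a/k)(\bar a+a\ell/k)\,\tilde\vartheta_j .$$
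As $a\le\bar a$, both lie in $[0,\kappa_h\tilde\vartheta_j]$. Thus $\sigma_i^2\ge1-u$ and $|\sigma_1^2-\sigma_2^2|\le u$. Finally,
$$\frac{(\lambda_j+\lambda_j')d_j^2}2=\frac{(1+\ell)(a\ell+\bar ak)^3(a+\bar ak)}{2\ell^2k^2}\,\tilde\vartheta_j .$$
The fraction on the right is log-convex in $(\log\ell,\log k)$, so its maximum is at a corner. Since $a\le\bar a$, the largest of the four corner values is $c_h$, at $(\ell,k)=(\psi^{-1},h)$. Substituting these bounds in the definition of $\mathcal K$ completes the proof. ∎

### 6.4 Proof of Lemma 6.4

**Step 1: invariance.** Divide the covariates and the responses of the first sample by $\sqrt h$. This commutes with $\mathcal T$, and we work with the rescaled data. The null becomes $\beta_1=\beta_2$, $\Sigma_1=\Sigma_2$, $\sigma_2^2=h\sigma_1^2$.

The group $\mathcal T$ is solvable, hence amenable, and the model is dominated. The Hunt–Stein theorem [12, Section 8.5] then provides an invariant test whose rejection probability at each parameter lies between the infimum and the supremum of that of $T$ on the orbit. We may therefore assume that $T$ is invariant.

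Let $\mathbf X=UR$ be the Gram–Schmidt decomposition. An invariant test depends only on $(U,e/\|e\|)$. Under the null, $U$ is uniform. Given $U$, the residual $e$ is centered Gaussian on $E$, with covariance proportional to $f_0(B)$, where
$$f_0(b)=g_1b+g_2(1-b),\qquad g_1=\frac1{a+\bar ah},\quad g_2=hg_1 .$$

**Step 2: a direction hidden from $U$.** For $j=1,\dots,p$, let $\xi_j$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^{N-j+1}$, with the $\xi_j$ independent. Define, starting from $j=p$,
$$\omega_j=\xi_j\Big(1-\sum_{l>j}\omega_l^2\Big)^{1/2},$$
and let $\nu_0$ be the law of $\omega$. By the product rule for Beta variables,
$$1-\|\omega\|^2=\prod_j(1-\xi_j^2)\sim\operatorname{Beta}(m/2,p/2).$$

Suppose $\mathbf X$ is standard Gaussian and independent of $\omega\sim\nu_0$. We claim that
$$R\omega\sim\mathcal N(0,I_p),\quad\text{independently of }U. \tag{8}$$
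By Bartlett's decomposition, $R$ is independent of $U$ and has independent entries, with $R_{jj}\sim\chi_{N-j+1}$ and $R_{jl}\sim\mathcal N(0,1)$ for $l>j$. Thus $R_{jj}\xi_j$ is standard normal. Given the $\xi_l$ and the rows of $R$ with index $l>j$, the coordinate
$$(R\omega)_j=\Big(1-\sum_{l>j}\omega_l^2\Big)^{1/2}R_{jj}\xi_j+\sum_{l>j}\omega_lR_{jl}$$
is therefore standard normal. This proves (8).

**Step 3: the prior and its exact likelihood.** Let $\lambda_1=1/(a+\bar ah\psi)$ and $\lambda_2=h\psi\lambda_1$, so that $a\lambda_1+\bar a\lambda_2=1$. Put
$$V=\lambda_1\Pi+\lambda_2(I-\Pi),\qquad \lambda(b)=\lambda_1b+\lambda_2(1-b).$$
Given $\omega$, define
$$\Sigma_i^{-1}=I+(\lambda_i^{-1}-1)\omega\omega^\top,\qquad \beta_1=d\omega,\quad\beta_2=0,\qquad d^2=\frac\rho{(1-\mu)\lambda_1^2\lambda_2^2},$$
$$\sigma_1^2=g_1-\frac{\bar a^2\rho}{\lambda_1}=g_1(1-\kappa_h\rho),\qquad \sigma_2^2=g_2-\frac{a^2\rho}{\lambda_2}\ge g_2(1-\kappa_h\rho).$$
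These parameters are admissible, since $\|\omega\|<1$ and $\kappa_h\rho<1$. Draw $\omega$ from
$$\nu(\mathrm d\omega)\propto(\det\Sigma_1)^{n_1/2}(\det\Sigma_2)^{n_2/2}\,\nu_0(\mathrm d\omega).$$

Relative to the law of Step 2, the pair $(\omega,\mathbf X)$ now has density proportional to $\exp\{-\frac12(\mathbf X\omega)^\top(V^{-1}-I)\mathbf X\omega\}$. This is a function of $(U,R\omega)$ alone, so (8) has two consequences.

First, the density of $U$ relative to the uniform law is proportional to
$$\det(U^\top V^{-1}U)^{-1/2}\ \propto\ \prod_{i=1}^m\lambda(b_i)^{-1/2}, \tag{9}$$
by Jacobi's identity for complementary minors.

Second, given $U$, the vector $\mathbf X\omega$ is centered Gaussian with covariance
$$U(U^\top V^{-1}U)^{-1}U^\top=V-VM\lambda(B)^{-1}MV .$$
We have $e=dM\Pi\mathbf X\omega+M\boldsymbol\epsilon$, where $\boldsymbol\epsilon$ is the stacked noise, and $\Pi V=\lambda_1\Pi$. Hence, given $U$, the residual is exactly $\mathcal N(0,f(B))$ on $E$, with
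$$f(b)=\sigma_1^2b+\sigma_2^2(1-b)+\frac{d^2\lambda_1\lambda_2\,b(1-b)}{\lambda(b)} .$$
The relation $a\lambda_1+\bar a\lambda_2=1$ gives
$$\{\bar a^2\lambda_2b+a^2\lambda_1(1-b)\}\lambda(b)=\lambda_1\lambda_2(b-a)^2+b(1-b).$$
Therefore
$$f(b)=f_0(b)-\frac\rho{\lambda(b)}\Big\{(b-a)^2-\frac{\mu\,b(1-b)}{(1-\mu)\lambda_1\lambda_2}\Big\}. \tag{10}$$

**Step 4: proof of (a).** We first show that $\|\omega\|^2=(1-\mu)(1+o_P(1))$ under $\nu$. If $\psi=1$, then $\nu=\nu_0$ and this follows from the Beta law.

Otherwise $\mu\to0$. The variable $x=\|\omega\|^{-2}-1$ has density proportional to $x^{m/2-1}\prod_i(1+\lambda_ix)^{-n_i/2}$. Its ratio to $x^{m/2-1}(1+\lambda_1x)^{-N/2}$ is nonincreasing. So $x$ is stochastically smaller than $\chi_m^2/(\lambda_1\chi_p^2)$, with independent $\chi^2$ variables, and this tends to zero in probability.

The matrix $\Sigma_i$ is the identity on $\omega^\perp$. Along $\omega$ its eigenvalue is
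$$\frac{\lambda_i}{\|\omega\|^2+\lambda_i(1-\|\omega\|^2)}=\lambda_i(1+o_P(1)).$$
The ratio of these two eigenvalues lies in $[1/(h\psi),1]$. Undoing the rescaling multiplies $\Sigma_1$ and $\sigma_1^2$ by $h$. The original shift is thus at most $\psi$, and
$$2\mathcal K\ge(1+o_P(1))\frac\rho{\lambda_1^2\lambda_2^2}\Big\{\frac{\lambda_2}{g_2(1-\kappa_h\rho)}+\frac{h\lambda_1}{g_2}\Big\}.$$
This is the stated bound. If $\psi=1$, then
$$\theta_a=\frac{d^2\|\omega\|^2}{1-a\bar a\rho+a\bar ad^2\|\omega\|^2}=(1+o_P(1))\rho .$$

**Step 5: proof of (b).** We first check that the law (9) is within $o(1)$ of the uniform law in total variation. This is immediate if $\psi=1$. Otherwise, let $O_m$ be the first $m$ columns of a Haar rotation. The function $\log\det(O_m^\top VO_m)$ has a gradient of norm at most $2h\psi\sqrt m$. An $L$-Lipschitz function on $SO(N)$ is sub-Gaussian with variance proxy $O(L^2/N)$ [1, Theorem 4.4.27]. Here this proxy is $O(\mu)=o(1)$, so the density in (9) tends to one in $L^1$.

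We may therefore take $U$ uniform under the prior too. If $\psi=1$, then (10) reads $f(b)=1-\rho q(b-a)/(1-\mu)$. If $\mu\to0$, we expand (10) using $f_0(a)=\lambda(a)=1$ and $\max_i|b_i-a|=O_P(\sqrt\mu)$. In both cases, with $C=1+\rho v\{(\lambda_1\lambda_2)^{-1}-1\}$,
$$\frac{f(b_i)}{Cf_0(b_i)}=1+\phi_i,\qquad \phi_i=-\frac{\rho\,q(b_i-a)}{1-\mu}+o_P(\rho\mu),$$
uniformly in $i$. By Lemma 6.1(a), $\sum_i\phi_i^2\to2s^2$ and $\max_i|\phi_i|\to0$ in probability.

Compare the law of $(U,e)$ with the null law in which $e$ has covariance $Cf_0(B)$. Under the latter, the log-likelihood ratio is
$$\frac12\sum_i\Big\{\frac{\phi_i}{1+\phi_i}Z_i^2-\log(1+\phi_i)\Big\},$$
with $Z_i$ independent standard normal variables given $U$. It converges in law to $\mathcal N(-s^2/2,s^2)$. By the Neyman–Pearson lemma and Le Cam's third lemma, the power of $T$ averaged over the prior is at most $\Phi(s-z_\alpha)+o(1)$. As $\mathcal A$ has prior probability tending to one, (b) follows. ∎

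### 6.5 Proof of Lemma 6.1

**Part (b).** After a linear change of covariates, the columns of $\mathbf X$ are independent, with covariances $h_j\Pi+(I-\Pi)$ and $h_j\in[\psi^{-1},\psi]$. For large $N$, we have $m<n_1<p$.

*The eigenvalue density.* The compression of $\Pi$ to $E^\perp$ has eigenvalues $1-b_1,\dots,1-b_m$, together with $n_1-m$ ones and $n_2-m$ zeros. Let $\Gamma$ be the $p\times p$ matrix of coordinates of $\mathbf X$ in a corresponding eigenbasis. The linear Blaschke–Petkantschin formula [15, Theorem 7.2.1] states that $\mathrm d\mathbf X\propto|\det\Gamma|^m\,\mathrm d\Gamma\,\mathrm dE$, with $\mathrm dE$ the uniform measure. The density of $E$ is thus proportional to
$$e^{W}\prod_{i\le m,\ j\le p}s_{ij}^{1/2},\qquad s_{ij}=\frac{h_j}{1-b_i+h_jb_i},\qquad W=\log\mathbb E|\det\Gamma'|^m .$$
Here $\Gamma'$ has independent centered Gaussian entries. Their variances are $s_{ij}$ in the first $m$ rows, and do not depend on $b$ in the other rows.

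The function $|\det\Gamma'|^m$ is convex in each entry, so $W$ is nondecreasing in each $s_{ij}$. Multiplying all the variances of a row by $e^x$ adds $mx/2$ to $W$. In the variables $y_i=\log\{b_i/(1-b_i)\}$, we have $|\partial\log s_{ij}/\partial y_i|\le1$. Hence $W$ is $(m/2)$-Lipschitz in each $y_i$.

For uniform $E$, the eigenvalues have density proportional to
$$\prod_{i<l}|b_i-b_l|\prod_ib_i^{(n_1-m-1)/2}(1-b_i)^{(n_2-m-1)/2}$$
[13, Theorem 3.3.4]. We change variables, using
$$|b_i-b_l|=2\,\big|\sinh\{(y_i-y_l)/2\}\big|\,\{b_i(1-b_i)b_l(1-b_l)\}^{1/2}.$$
The density of $y$ is then proportional to
$$\prod_{i<l}|y_i-y_l|\ \exp\Big\{-\frac12\sum_i\Xi(y_i)+\tilde W(y)\Big\},\qquad \Xi(y)=\sum_{j=1}^p\log(1+h_je^y)-n_1y .$$
The function $\tilde W$ collects $W$, the terms $\frac m2\log(1-b_i)$, and the logarithms of the ratios $\sinh\{(y_i-y_l)/2\}/(y_i-y_l)$. It is $2m$-Lipschitz in each coordinate.

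*Rescaling.* The convex function $\Xi$ is minimized at the point $y_0$ where the numbers $\pi_j=h_je^{y_0}/(1+h_je^{y_0})$ sum to $n_1$. So $e^{y_0}$ is within a factor $\psi$ of $n_1/(p-n_1)$, and $w=e^{y_0}/(1+e^{y_0})$ has the stated form. Moreover
$$J=\Xi''(y_0)=\sum_j\pi_j(1-\pi_j)\asymp N,\qquad J\le n_1(1-n_1/p)\le Na\bar a .$$

Set $u_i=(y_i-y_0)\sqrt{J/m}$. The density of $u$ is proportional to
$$\prod_{i<l}|u_i-u_l|\exp\Big\{-m\sum_iG_N(u_i)+\tilde W\Big\},$$
where $\tilde W$ is now $o(m)$-Lipschitz in each coordinate. The function $G_N$ is convex, vanishes at zero, and tends to $u^2/4$ uniformly on compact sets. In particular, $G_N(u)\ge|u|/5$ for $|u|\ge1$ and large $N$.

*Confinement.* For a numerical constant $L$, we have
$$|u-u_l|\le(1+|u|)(1+|u_l|),\qquad \frac12\int_{-1}^1\log|u-u_l|\,\mathrm du\ge\log(1+|u_l|)-L .$$
Consider the conditional density of $u_1$ given the other coordinates. Bound its normalizing constant from below by Jensen's inequality on $[-1,1]$. For $|u|\ge1$, this density is then at most $\exp\{m(L'+\log(1+|u|)-|u|/6)\}$, with $L'$ numerical. By a union bound, $\max_i|u_i|\le L''$ with probability tending to one, for a numerical $L''$.

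*The limit.* Compare with the Gaussian orthogonal ensemble, whose density is proportional to $\prod_{i<l}|u_i-u_l|e^{-m\sum u_i^2/4}$. It satisfies the same confinement bound. Conditionally on $[-L'',L'']^m$, the two densities differ by a factor $e^{o(m^2)}$. Under the Gaussian ensemble, the empirical measure leaves any fixed neighborhood of the semicircle law of variance one with probability at most $e^{-cm^2}$, for some $c>0$ [1, Theorem 2.6.1].

Hence the first four empirical moments of the $u_i$ tend to $0,1,0,2$ in probability. Uniformly in $i$,
$$b_i-w=w(1-w)\sqrt{m/J}\,(u_i+o_P(1)).$$
Together with $J\le Na\bar a$, this proves (b).

**Part (a).** Here $E$ is uniform. On the unit sphere of $\mathbb R^N$, the function $x\mapsto\|\Pi x\|^2-a$ is centered and 2-Lipschitz. Concentration on the sphere and a $1/4$-net of size $9^m$ give $\|B-aM\|\le L_0\sqrt\mu$ with probability at least $1-2e^{-m}$.

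If $\mu\to0$, the other claims follow from the proof of (b) with $h_j=1$. Indeed, then $w=n_1/p=a+O(\mu)$ and $J\sim Na\bar a$.

If $\mu$ has a positive limit, then $M$ and $\Pi$ are asymptotically free [5]. Compression by a free projection of trace $\mu$ multiplies the $k$th free cumulant by $\mu^{k-1}$ [14, Theorem 14.10]. The first four free cumulants of $\Pi-aI$ are $0$, $a\bar a$, $a\bar a(1-2a)$ and $a\bar a(1-5a\bar a)$. Up to $o_P(1)$, the first four empirical moments of $b_i-a$ are therefore
$$0,\qquad v,\qquad (1-2a)\mu v,\qquad 2v^2+\mu^3a\bar a(1-5a\bar a).$$
For these moments, $q$ is the monic orthogonal polynomial of degree two, and its squared norm is $v^2(1-\mu)$. This proves (a). ∎
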